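\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal H}\newcommand{\cT}{\mathcal T}\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}\newcommand{\cR}{\mathcal R}\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}\newcommand{\cX}{\mathcal X}\newcommand{\cQ}{\mathcal Q}
\newcommand{\fM}{\mathfrak M}\newcommand{\E}{\mathbb E}\newcommand{\BB}{\mathbb B}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\ip}[1]{\langle #1\rangle}

\title{Stochastic Gradient Descent without Link Conditions:\\
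One Kernel for a Whole Hilbert Scale and the Price of Earlier Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopping is known to make Stochastic Gradient Descent (SGD) optimal with a mis-specified kernel, provided that a link or source condition ties smoothness to the input distribution. We determine what remains true for arbitrary input distributions, measured against the minimax risk for the distribution at hand.
For every Hilbert scale satisfying a mild covering condition, we construct one kernel that matches the bias--variance bound of every space of the scale, under every input distribution and up to logarithms. Only the stopping time is tuned.
We then show that no kernel achieves this with polynomially many iterations. For Sobolev orders $d/2<u_1<u_2$, let $T^*$ be the least number of iterations with which some kernel comes within a factor $\Lambda$ of both minimax risks under every input distribution. Then
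\[ \log T^*\sim\frac{d\,(u_2-u_1)}{2\,(4u_2^2-d^2)}\cdot\frac{\log^2 n}{\log\Lambda}\qquad(\log\log n\ll\log\Lambda\ll\log n). \]
With a polynomial budget, every kernel and every fixed preconditioner loses a power of the sample size $n$. Moving to the right space of the scale loses $O(\log^2n)$ and takes $O(n)$ iterations.
\end{abstract}

\section{Introduction}

A kernel has to be chosen before the smoothness of the regression function is known, so it is usually mis-specified. M\"ucke and Reiss \cite{MR20} begin their study of SGD in Hilbert scales by asking whether errors of optimal order survive this. They go on to argue that \emph{preconditioning}, which moves the kernel along the scale, lets the algorithm stop earlier. Like the classical theory \cite{Nat84,EN05} and its version for inverse learning \cite{RM20}, their analysis rests on \emph{link conditions}, which compare the prediction norm with a norm of the scale. These are assumptions on the unknown input distribution, the \emph{design}. Two questions remain. Can a single kernel serve several degrees of smoothness when the design is arbitrary? And does the freedom to move along a scale save iterations in a way that no fixed kernel can imitate? The second question calls for a lower bound valid for all kernels, whereas \cite{MR20} compares upper bounds.

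Adaptation to smoothness through the stopping time has a large literature, see e.g.\ \cite{BY03} for boosting, \cite{BM18,LRRC20,ZLL23} for spectral algorithms and \cite{PRB18,MNR19,JPS26} for SGD. For ridge regression we refer to \cite{CDV07,SHS09,FS20,WJ21,HL26}. In these works smoothness is either defined through the covariance operator, and then depends on the design, or the design is assumed to be comparable to a uniform one. The best possible risk over a Hilbert ball for a given design is also well studied \cite{BM16,YPW17,PWX24}, but the estimators attaining it use the norm of that ball. We know of no earlier result that decides whether one kernel can be optimal for two balls under all designs.

We answer both questions affirmatively. Theorem \ref{thm:one} provides a single kernel which replaces an entire Hilbert scale. For the Sobolev scale it is minimax optimal up to logarithms, for all orders and all designs at once. Our main result, Theorem \ref{thm:main}, determines how many iterations such adaptivity costs, including the constant in the exponent. The lower bound holds for all kernels, even those depending on $n$, and with step-size, batch size and stopping time chosen by an oracle. Already for two Sobolev orders, a polylogarithmic loss requires $n^{c\log n/\log\log n}$ iterations. The advantage of working in a Hilbert scale is therefore superpolynomial.

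The upper bounds borrow several tools. Random subspaces entered approximation theory with Kashin \cite{Kas77}, and we obtain ours by the union bound used for restricted isometries \cite{BDDW08}. Sketches and Nystr\"om approximations whose size is close to the effective dimension are known for any one given design \cite{YPW17,AM15,MM17,Ahle20}. We need one approximation valid for all designs, and get it by combining these ideas with Maurey's empirical method \cite{Pis81}. Very late stopping times are handled with the reweighting idea of \cite{Coh15}.

\paragraph{Outline}
Section \ref{sec:setting} fixes the learning problem and Section \ref{sec:scales} recalls Hilbert scales. The algorithm, the results and their discussion are in Section \ref{sec:results}. The Appendix contains all proofs.

\section{Learning with Kernels: Setting and State of the Art}\label{sec:setting}

We observe $n\ge3$ i.i.d.\ pairs $(x_i,y_i)$ with
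\[ y_i=f(x_i)+\varepsilon_i,\qquad x_i\sim\rho,\qquad \varepsilon_i\sim N(0,1)\text{ independent of }x_i . \]
The design $\rho$ is any probability measure on the input space $\cX$, and $|f|\le M$ for a known $M\ge1$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho)$.

By a \emph{kernel} we mean a function $K(x,x')=\ip{\Phi(x),\Phi(x')}$, where the feature map $\Phi$ is bounded and measurable with values in a separable Hilbert space. We write $\cH_K$ for its reproducing kernel Hilbert space (RKHS), $\|\cdot\|_K$ for the norm, $K_x=K(x,\cdot)$ and $\kappa_K^2=\sup_xK(x,x)$. With the covariance operator $\cT=\int K_x\otimes K_x\,d\rho$, the \emph{effective dimension} and the \emph{approximation error} are
\[ \cN_K(\lambda)=\tr\cT(\cT+\lambda)^{-1},\qquad
\cA_K(f,\lambda)=\inf_{g\in\cH_K}\big\{\|f-g\|_\rho^2+\lambda\|g\|_K^2\big\}. \]
The standard bias--variance bound for kernel methods is of order
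\begin{equation}\label{eq:standard}
\cA_K(f,\lambda)+\cN_K(\lambda)/n .
\end{equation}
If $f\in\cH_K$ and $\cN_K(\lambda)=O(\lambda^{-\nu})$, it gives the optimal rate $n^{-1/(1+\nu)}$ of \cite{CDV07}. A well-specified kernel thus exploits favourable designs automatically. Other degrees of smoothness are usually described by powers of $\cT$. Translating them into a notion that does not depend on $\rho$ is the purpose of a link condition.

\section{Hilbert Scales: Definition and Examples}\label{sec:scales}

Let $K^{(0)}$ be a kernel with RKHS $\cH$, and let $L\succeq I$ be a self-adjoint, possibly unbounded operator on $\cH$. The Hilbert scale generated by $L$ consists of the domains $\cH_s$ of $L^s$, $s\ge0$, with norms $\|L^sg\|_\cH$. Each $\cH_s$ is an RKHS, with kernel
\[ K^{(s)}(x,x')=\ip{L^{-s}K^{(0)}_x,L^{-s}K^{(0)}_{x'}}_\cH . \]
We write $\cN_s$ and $\cA_s$ for the quantities associated with $K^{(s)}$. Our only assumption does not involve the design.

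\begin{assumption}[Covering Condition]\label{ass:cover}
There is $D<\infty$ such that, for all $0<\epsilon\le1$, the set $\{K^{(0)}_x:x\in\cX\}\subset\cH$ contains an $\epsilon$-net of at most $(D/\epsilon)^D$ points.
\end{assumption}

It holds whenever $\cX$ is a compact manifold and $x\mapsto K^{(0)}_x$ is H\"older continuous.

\begin{example}[Sobolev Scale]\label{ex:sob}
Let $\cX=\mathbb T^d=(\mathbb R/\mathbb Z)^d$, let $\Delta$ be the nonnegative Laplacian, and put $\|g\|_{H^u}=\|(I+\Delta)^{u/2}g\|_{L^2}$. For $u>d/2$ the space $H^u$ is an RKHS with a H\"older continuous feature map. We denote its kernel by $K_u$ and its unit ball by $\BB_u$. Given any $u_1>d/2$, the choice $\cH=H^{u_1}$, $L=(I+\Delta)^{1/2}$ yields $\cH_s=H^{u_1+s}$. The two-sided link condition $\|g\|_\rho\asymp\|g\|_{L^2}$ holds only if $\rho$ has a density bounded above and below. Its constants degenerate for data that form clusters of very different sizes.
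\end{example}

\begin{example}[Diffusion Scale]
On a compact Riemannian manifold, let $K^{(0)}$ be the heat kernel at a fixed positive time and $L=e^{\Delta/2}$. The kernels $K^{(s)}$ are the heat kernels at all later times, and Assumption \ref{ass:cover} holds.
\end{example}

\section{SGD without Link Conditions: Learning Rates and Stopping Times}\label{sec:results}

\subsection{Tail-averaged SGD with a General Kernel}

Given a kernel $K$, we set $f_0=0$ and
\begin{equation}\label{eq:sgd}
f_{j}=f_{j-1}-\frac\gamma b\sum_{i\in I_j}\big(f_{j-1}(x_i)-y_i\big)K_{x_i},\qquad j=1,\dots,T .
\end{equation}
Each batch $I_j$ consists of $b$ indices drawn independently and uniformly from $\{1,\dots,n\}$. The value $b=\infty$ stands for Gradient Descent (GD), which averages over the whole sample. For $K=K^{(s)}$ this is the preconditioned recursion of \cite{MR20}. Likewise, any other fixed positive preconditioner that keeps the kernel bounded is a choice of $K$.

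A \emph{tuning} is a triple $(\gamma,b,T)$ with $\gamma\kappa_K^2\le1/2$, and its \emph{time} is $t=\gamma T$. Every time $t>0$ can be reached in $T=\lceil2\kappa_K^2t\rceil$ iterations. Let $\bar f_T$ be the mean of the $f_j$ with $T/2<j\le T$. As in \cite{SHS09}, we clip the output to $[-M,M]$, which is denoted by square brackets. The risk is
\[ \cR(f)=\E\,\big\|[\bar f_T]-f\big\|_\rho^2 . \]
Clipping never increases the error, so our lower bounds also hold without it.

\subsection{One Kernel for a Whole Scale}

Our first result says that a single kernel attains the bound \eqref{eq:standard} of every space in the scale.

\begin{theorem}[Excess Risk]\label{thm:one}
Let Assumption \ref{ass:cover} hold.
\begin{enumerate}
\item There is a kernel $K^\star$, depending only on the scale, with the following property. For all $s\ge0$, $n\ge3$, $\lambda\ge1/n$ and every design, there is a time at which GD with kernel $K^\star$ satisfies
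\[ \cR(f)\le C\Big(\cA_s(f,\lambda)+\frac{1+\cN_s(\lambda)}{n}\,\log^7n\Big)\qquad\text{for all measurable }|f|\le M . \]
\item For all $n\ge3$ and $R\ge2$ there is a kernel, depending also on $n$ and $R$, for which the same holds with $R\log^5n$ in place of $\log^7n$, and with $\log T\le C(\log^2n/\log R+\log n)$.
\end{enumerate}
The constant $C$ depends only on $s$, $M$ and the scale.
\end{theorem}

For the rest of this section we work in Example \ref{ex:sob}. We fix $d/2<u_1<u_2$ and assume that $M$ bounds all functions in $\BB_{u_1}$. The benchmark is the minimax risk for the given design,
\[ \fM_u(\rho,n)=\inf_{\hat f}\sup_{f\in\BB_u}\E\|\hat f-f\|_\rho^2 . \]
The infimum runs over all estimators, which may be randomized and may know $\rho$ and $u$.

\begin{definition}[Optimality for all Designs]
A kernel is \emph{$(\Lambda,T_{\max})$-optimal for $u$} at sample size $n$ if, for every design $\rho$, some tuning with $T\le T_{\max}$ satisfies
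\begin{equation}\label{eq:opt}
\sup_{f\in\BB_u}\cR(f)\le\Lambda\,\fM_u(\rho,n).
\end{equation}
\end{definition}

\begin{corollary}\label{cor:opt}
For every $u\ge u_1$ there is $C<\infty$ such that, for all $n\ge3$, the well-specified kernel $K_u$ is $(C\log^2n,\,Cn)$-optimal for $u$, and the kernel $K^\star$ is $(C\log^8n,\,\infty)$-optimal for $u$.
\end{corollary}

\subsection{The Price of Earlier Stopping}

The kernel $K^\star$ does not know $u$, but our construction makes it stop very late. We now show that this is unavoidable. Let $T^*(n,\Lambda)$ be the least $T_{\max}$ such that some kernel is $(\Lambda,T_{\max})$-optimal for both $u_1$ and $u_2$, with $T^*=\infty$ if there is none. The kernel may depend on $n$, $\Lambda$, $u_1$ and $u_2$.

\begin{theorem}[Number of Iterations]\label{thm:main}
Put
\[ c^*=\frac{d\,(u_2-u_1)}{2\,(4u_2^2-d^2)} . \]
There are $C$ and $n_0$, depending only on $d,u_1,u_2,M$, such that for all $n\ge n_0$
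\begin{align}
\log T^*(n,\Lambda)&\ge\frac{c^*\log^2n}{\log\Lambda+5\log\log n}-C\log n&&\text{if }\Lambda\ge1,\label{eq:lower}\\
\log T^*(n,\Lambda)&\le\frac{c^*\log^2n}{\log\Lambda-5\log\log n}+C\log n&&\text{if }\Lambda\ge\log^6n.\label{eq:upper}
\end{align}
In particular, $\log T^*\sim c^*\log^2n/\log\Lambda$ whenever $\log\Lambda/\log\log n\to\infty$ and $\log\Lambda/\log n\to0$.
\end{theorem}

The proof is given in Appendices \ref{app:upper} and \ref{app:lower}. It has two further consequences. The first is that the loss already occurs for a design that does not change with $n$.

\begin{corollary}[Polynomially Many Iterations]\label{cor:poly}
For every $a>0$ there is $\delta>0$ with the following property. For any sequence of kernels, one for each sample size, there are $u\in\{u_1,u_2\}$ and a design $\rho$ such that, for infinitely many $n$, every tuning with $T\le n^a$ has $\sup_{f\in\BB_u}\cR(f)\ge n^\delta\,\fM_u(\rho,n)$.
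\end{corollary}

The second is that, for kernels of finite smoothness, no number of iterations helps.

\begin{corollary}[Finitely Smooth Kernels]\label{cor:finite}
Let $s>d/2$. Each statement holds for some $\delta>0$ and all large $n$.
\begin{enumerate}
\item A fixed kernel $K$ with $H^s\subseteq\cH_K$ is not $(n^\delta,\infty)$-optimal for both $u_1$ and $u_2$.
\item If $u\ge u_1$ and $s\ne u$, the Sobolev kernel $K_s$ is not $(n^\delta,\infty)$-optimal for $u$.
\end{enumerate}
\end{corollary}

Some comments are in order.

{\bf (a) Polynomial budgets.} With $T=n^a$ iterations and $a>C$, the smallest exponent $\delta$ of an achievable loss $n^\delta$ lies between $c^*/(a+C)$ and $c^*/(a-C)$. It is positive for every $a$. Halving it requires roughly squaring the number of iterations.

{\bf (b) Hilbert scales allow earlier stopping.} By Corollary \ref{cor:opt}, a polylogarithmic loss takes $O(n)$ iterations if the space in the scale may be chosen according to the smoothness. By Theorem \ref{thm:main}, any single kernel needs $n^{c\log n/\log\log n}$. Corollary \ref{cor:finite} shows moreover that, without a link condition, the position in the scale affects the rate and not only the stopping time.

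{\bf (c) Mechanism.} Take two clusters of inputs, one tight and one spread out. With suitable weights, $\BB_{u_1}$ requires fitting the details of the tight cluster before those of the other. With different weights, $\BB_{u_2}$ requires the opposite order. A kernel can satisfy both demands only by strongly favouring whichever cluster has fewer points. The smallest eigenvalue of its Gram matrices must then drop by a power of $n$ each time the number of points is multiplied by about $\Lambda^2$. This happens of the order of $\log n/\log\Lambda$ times.

{\bf (d) Other scales and algorithms.} By the second part of Theorem \ref{thm:one}, the order $\log^2n/\log\Lambda$ also suffices for a whole scale, not only for two of its spaces. For $b=\infty$ our proofs use only the filter inequalities \eqref{eq:filter}. Hence both theorems also hold for ridge regression with parameter $\lambda$, with $\lceil2\kappa_K^2/\lambda\rceil$ in the role of $T$.

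{\bf (e) Choosing the time.} In the proofs of Corollary \ref{cor:opt} and of \eqref{eq:upper}, the time belongs to a list of polylogarithmic length that does not depend on the design. The resulting estimators can be aggregated on a second sample of size $n$ at an additive cost $O(\log\log n/n)$, see \cite{JRT08}.

{\bf (f) Scope.} The kernels in the upper bounds come from the probabilistic method, and we have not optimized the powers of $\log n$. The designs in the lower bounds are discrete. These bounds concern kernels that are independent of the data and fixed during the run. They do not cover preconditioners estimated from the sample.

\begin{thebibliography}{99}\small
\bibitem{Ahle20} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff, and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.
\bibitem{BDDW08} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.
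\bibitem{BS67} M.~Birman and M.~Solomyak. Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.
\bibitem{BM16} G.~Blanchard and N.~M\"ucke. Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979, 2016.
\bibitem{BM18} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 18, 2018.
\bibitem{BY03} P.~B\"uhlmann and B.~Yu. Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.}, 98, 2003.
\bibitem{CDV07} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.
\bibitem{Coh15} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
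\bibitem{EN05} H.~Egger and A.~Neubauer. Preconditioning Landweber iteration in Hilbert scales. \emph{Numer. Math.}, 101, 2005.
\bibitem{AM15} A.~El~Alaoui and M.~Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In \emph{NIPS}, 2015.
\bibitem{FS20} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{HL26} Y.~Hou and Y.~Li. Kernel ridge regression over H\"older classes: function and derivative losses. arXiv:2607.26065, 2026.
\bibitem{JPS26} T.~Jahn, L.~Pillaud-Vivien, and A.~Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.
\bibitem{Jain17} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). In \emph{FSTTCS}, 2017.
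\bibitem{JRT08} A.~Juditsky, P.~Rigollet, and A.~Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.}, 36, 2008.
\bibitem{Kas77} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.
\bibitem{LRRC20} J.~Lin, A.~Rudi, L.~Rosasco, and V.~Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.}, 48, 2020.
\bibitem{Mey92} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{MNR19} N.~M\"ucke, G.~Neu, and L.~Rosasco. Beating SGD saturation with tail-averaging and minibatching. In \emph{NeurIPS}, 2019.
\bibitem{MR20} N.~M\"ucke and E.~Reiss. Stochastic gradient descent in Hilbert scales: smoothness, preconditioning and earlier stopping. arXiv:2006.10840, 2020.
\bibitem{MM17} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.
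\bibitem{Nat84} F.~Natterer. Error bounds for Tikhonov regularization in Hilbert scales. \emph{Appl. Anal.}, 18, 1984.
\bibitem{PWX24} R.~Pathak, M.~Wainwright, and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.
\bibitem{PRB18} L.~Pillaud-Vivien, A.~Rudi, and F.~Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. In \emph{NeurIPS}, 2018.
\bibitem{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RM20} A.~Rastogi and P.~Math\'e. Inverse learning in Hilbert scales. arXiv:2002.10208, 2020.
\bibitem{SHS09} I.~Steinwart, D.~Hush, and C.~Scovel. Optimal rates for regularized least squares regression. In \emph{COLT}, 2009.
\bibitem{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
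\bibitem{Tsy09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WJ21} W.~Wang and B.-Y. Jing. Convergence of Gaussian process regression: optimality, robustness, and relationship with kernel ridge regression. arXiv:2104.09778, 2021.
\bibitem{YPW17} Y.~Yang, M.~Pilanci, and M.~Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann. Statist.}, 45, 2017.
\bibitem{ZLL23} H.~Zhang, Y.~Li, and Q.~Lin. On the optimality of misspecified spectral algorithms. arXiv:2303.14942, 2023.
\end{thebibliography}

\newpage
\appendix
\noindent{\bf\Large Appendix}

\section{Notation and a Probabilistic Bound}

We write $\ell=\log n$. Constants $c,C$ and those implicit in $\lesssim$ depend only on the fixed parameters of the statement being proved. They never depend on $n$, on the design or on the tuning. The empirical design is $\hat\rho$, with norm $\|\cdot\|_n$, inner product $\ip{\cdot,\cdot}_n$ and covariance operator $\hat\cT$.

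For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite, and the rank of $K$ is $\dim\cH_K$. We have $\cN_K(\lambda)=\tr\cL(\cL+\lambda)^{-1}$, where the integral operator $\cL$ of $K$ on $L^2(\rho)$ is linear in $K$. This gives the rules
\begin{equation}\label{eq:rules}
\begin{gathered}
\cN_{K+K'}\le\cN_K+\cN_{K'},\qquad \cN_K\le a\,\cN_{K'}\quad\text{if }K\preceq aK',\ a\ge1,\\
\cN_K(\lambda)\le\min\Big\{\operatorname{rank}K,\ \frac1\lambda\int K(x,x)\,d\rho\Big\}.
\end{gathered}
\end{equation}
In particular, if a feature map of $K$ is the sum of feature maps of $K'$ and $K''$, then $K\preceq2K'+2K''$ and $\cN_K\le2\cN_{K'}+2\cN_{K''}$. For $a>0$ we also have
\begin{equation}\label{eq:scaling}
\cN_{aK'}(a\lambda)=\cN_{K'}(\lambda),\qquad \cA_K(f,a\lambda)\le\cA_{K'}(f,\lambda)\quad\text{if }aK'\preceq K .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $z_1,\dots,z_q$ be i.i.d.\ vectors in a separable Hilbert space, with trace class $\Sigma=\E z_1\otimes z_1$. Suppose that $\ip{z_1,(\Sigma+\lambda)^{-1}z_1}\le U$ almost surely, and put $N=\tr\Sigma(\Sigma+\lambda)^{-1}$. With probability at least $1-4(1+N)e^{-q/(18U)}$,
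\[ \Sigma\preceq\frac2q\sum_{i=1}^q z_i\otimes z_i+\lambda . \]
\end{lemma}

\begin{proof}
We use \cite[Theorem 7.7.1]{Tro15}: if $X_i\preceq UI$ are independent centred self-adjoint matrices, $\sum\E X_i^2\preceq V$ and $v=\|V\|$, then for $x\ge\sqrt v+U/3$
\[ \mathbb P\Big(\lambda_{\max}\big(\textstyle\sum X_i\big)>x\Big)\le\dfrac{4\tr V}{v}\exp\Big(-\dfrac{x^2/2}{v+Ux/3}\Big). \]
The bound is free of the dimension and extends to Hilbert spaces by finite rank projections. Let $Z_i=(\Sigma+\lambda)^{-1/2}(z_i\otimes z_i)(\Sigma+\lambda)^{-1/2}$, so that $0\preceq Z_i\preceq UI$. Take $X_i=\E Z_i-Z_i$, $x=q/2$ and $V=qU(\E Z_1+e\otimes e)$ with a unit vector $e$. Then $qU\le v\le2qU$ and $\tr V=qU(1+N)$. This gives the claim if $q\ge10U$. Otherwise the claim is vacuous.
\end{proof}

\section{Error Bounds for Tail-Averaged GD and SGD}

Let $\cS g=(g(x_i))_{i\le n}$, where $\mathbb R^n$ carries the normalized inner product, so that $\hat\cT=\cS^*\cS$. Tail-averaged GD equals $\bar g_T=G(\hat\cT)\cS^*y$, where the residual $\omega(\tau)=1-\tau G(\tau)$ is the mean of $(1-\gamma\tau)^j$ over $T/2<j\le T$. Since $\omega(\tau)\le e^{-t\tau/2}$,
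\begin{equation}\label{eq:filter}
\max\{0,1-t\tau\}\le\omega(\tau)\le(1+t\tau)^{-1/2},\qquad 0\le\tau\le\kappa_K^2 .
\end{equation}
For finite $b$ we write $\E_I$ for the expectation over the batches. By \eqref{eq:sgd}, $\E_I\bar f_T=\bar g_T$.

The next bound holds at all times, however large compared with $n$.

\begin{proposition}\label{prop:gd}
For every kernel, design and $|f|\le M$, GD at time $t=1/\lambda$ satisfies, with an absolute constant,
\[ \cR(f)\lesssim\cA_K(f,\lambda)+M^2\,\frac{(1+\cN_K(\lambda))\,\ell}{n}. \]
\end{proposition}

\begin{proof}
Put $N=\cN_K(\lambda)$. As $\cR(f)\le4M^2$, we may assume $N\le n$. Fix $g\in\cH_K$, and write $\|h\|_*^2=\|h\|_n^2+\lambda\|h\|_K^2$ for $h\in\cH_K$.

\emph{Error on the sample.} By \eqref{eq:filter}, $0\le G(\tau)\le2/(\tau+\lambda)$ and $(\tau+\lambda)\omega(\tau)^2\le\lambda$. With $e=(f(x_i)-g(x_i))_i$,
\[ \bar g_T-g=-\omega(\hat\cT)g+G(\hat\cT)\cS^*e+G(\hat\cT)\cS^*\varepsilon . \]
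The squared $\|\cdot\|_*$-norms of the first two terms are at most $\lambda\|g\|_K^2$ and $4\|f-g\|_n^2$. Given the inputs, that of the third has mean at most $\frac4n\tr\hat\cT(\hat\cT+\lambda)^{-1}$. This trace is concave in $\hat\cT$, so
\begin{equation}\label{eq:insample}
\E\|\bar g_T-g\|_*^2\lesssim\|f-g\|_\rho^2+\lambda\|g\|_K^2+N/n .
\end{equation}

\emph{Reweighting} (cf.\ \cite{Coh15}). For measurable $w:\cX\to[0,1]$ put
\[ \cT_w=\int w(x)\,K_x\otimes K_x\,d\rho,\qquad \zeta_w(x)=\ip{K_x,(\cT_w+\lambda)^{-1}K_x}. \]
Let $U=n/(36\ell)$. The map $w\mapsto\min\{1,U/\zeta_w\}$ preserves the pointwise order, so its iterates starting from $w=1$ decrease. By dominated convergence their limit $w$ is a fixed point. Thus $w\zeta_w\le U$, with equality on $\{w<1\}$. Since $\int w\zeta_w\,d\rho=\tr\cT_w(\cT_w+\lambda)^{-1}\le N$, we get $\rho(w<1)\le N/U$.

Lemma \ref{lem:conc} with $z_i=\sqrt{w(x_i)}\,K_{x_i}$ gives $\cT_w\preceq2\hat\cT+\lambda$, except with probability $4(1+n)/n^2$. On this event $\int_{\{w=1\}}h^2\,d\rho\le2\|h\|_*^2$ for all $h\in\cH_K$. Hence
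\[ \|[\bar g_T]-f\|_\rho^2\le4\|\bar g_T-g\|_*^2+2\|g-f\|_\rho^2+4M^2N/U . \]
Off the event the loss is at most $4M^2$. Now use \eqref{eq:insample} and minimize over $g$.
\end{proof}

The following moment bound will show that clipping is negligible in the lower bounds.

\begin{lemma}\label{lem:moment}
Fix a sample with at most $p$ distinct inputs, and let $\bar y(x)$ be the mean label at the input $x$. Every tuning satisfies
\[ \E_I\|\bar f_T\|_n^2\le8\|\bar y\|_n^2+\frac{8p}{bT}\max_i\varepsilon_i^2 . \]
\end{lemma}

\begin{proof}
For $b=\infty$ this follows from \eqref{eq:filter}. Otherwise write $f_j=f_j'+\eta_j$, where $f'_j$ follows \eqref{eq:sgd} with labels $\bar y(x_i)$ and $\eta_j$ follows it with labels $y_i-\bar y(x_i)$. Since $\gamma\kappa_K^2\le1$,
\begin{align*}
\E_I\|f'_{j+1}\|_K^2-\E_I\|f_j'\|_K^2
&\le\gamma\,\E_I\big(\|f'_j-\bar y\|_n^2-2\ip{f_j'-\bar y,f_j'}_n\big)\\
&=\gamma\big(\|\bar y\|_n^2-\E_I\|f_j'\|_n^2\big).
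\end{align*}
Continuing the recursion for one extra step and summing over $0\le j\le T$ gives $\sum_{j\le T}\E_I\|f_j'\|_n^2\le(T+1)\|\bar y\|_n^2$. By convexity, the tail average of the $f'_j$ has mean square at most $4\|\bar y\|_n^2$.

For $\eta_j$ we argue as in \cite{Jain17}. Put $\sigma^2=\max_i\varepsilon_i^2$, which bounds the variance of the labels at each input. We have $\eta_j=(I-\gamma\cT_j)\eta_{j-1}+\gamma\xi_j$, where $\cT_j$ is the covariance operator of the batch. Given the inputs of the batch, $\xi_j$ is centred, and $\E_I\xi_j\otimes\xi_j\preceq\sigma^2\hat\cT/b$. Since $\E_I(I-\gamma\cT_j)^2\preceq I-\gamma\hat\cT$, induction gives $\E_I\eta_j\otimes\eta_j\preceq(\gamma\sigma^2/b)I$. For a unit eigenvector $e$ of $\hat\cT$ with eigenvalue $\tau>0$ it follows that
\[ \E_I\ip{\eta_j,e}\ip{\eta_{j'},e}\le(1-\gamma\tau)^{|j-j'|}\,\gamma\sigma^2/b . \]
Summing over $j,j'$ shows that the tail average satisfies $\tau\,\E_I\ip{\bar\eta,e}^2\le4\sigma^2/(bT)$. As $\hat\cT$ has rank at most $p$, we obtain $\E_I\|\bar\eta\|_n^2\le4p\sigma^2/(bT)$.
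\end{proof}

\section{Calculations in the Sobolev Scale}

We write $\mu=u-d/2$ and $\mu_i=u_i-d/2$. Distances on $\mathbb T^d$ are taken in the maximum norm. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$.

\begin{lemma}\label{lem:bumps}
Let $z_1,\dots,z_k$ be $h$-separated, $h\le1$, and $\chi_i=\chi((\cdot-z_i)/h)$. Then
\[ \Big\|\sum_ia_i\chi_i\Big\|_{H^u}\lesssim h^{-\mu}|a|_2 . \]
If $h^{2\mu}\|\chi_i\|_\rho^2\ge\lambda>0$ for all $i$, then $\fM_u(\rho,n)\gtrsim\min\{\lambda,k/n\}$ for every $n\ge1$.
\end{lemma}

\begin{proof}
The supports are disjoint, so the $H^q$-norm is $\lesssim h^{d/2-q}|a|_2$ for integers $q\ge0$. The first claim follows from $\|g\|_{H^u}\le\|g\|_{L^2}^{1-u/q}\|g\|_{H^q}^{u/q}$ with $q\ge u$.

Choose $0<b_i\le h^\mu$ with $\|b_i\chi_i\|_\rho^2=\lambda$, and let $a^2=c\min\{1/k,1/(n\lambda)\}$. For small $c$, the $2^k$ functions $a\sum_i\pm b_i\chi_i$ lie in $\BB_u$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of $2na^2\lambda\le2c$. Assouad's lemma \cite[Theorem 2.12]{Tsy09} gives $\fM_u\gtrsim ka^2\lambda$.
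\end{proof}

In the spirit of \cite{BS67}, we measure the complexity of a design by
\[ S_u(\lambda)=\sum_Q\min\big\{1,\ \rho(Q)h_Q^{2\mu}/\lambda\big\}. \]
The sum runs over all half-open dyadic cubes $Q$, including $\mathbb T^d$, and $h_Q$ is the side length. Let $k_u=k_u(\rho,n)$ be the least $k\in\{1,2,4,\dots\}$ with $S_u(k/n)\le k$. As $S_u(\lambda)\lesssim1/\lambda$, we have $k_u\lesssim\sqrt n$.

\begin{lemma}\label{lem:bench}
For every design, $\cN_{K_u}(\lambda)\lesssim S_u(\lambda)$ and
\[ \frac{k_u}{n\ell}\lesssim\fM_u(\rho,n)\lesssim\frac{k_u\ell}{n}. \]
The upper bound is attained by GD with kernel $K_u$ at time $n/k_u$.
\end{lemma}

\begin{proof}
Sufficiently smooth periodized Daubechies wavelets, normalized in $H^u$, form a family $(\psi_i)$ with the following properties \cite{Mey92}. Every $g\in H^u$ is a uniformly convergent sum $\sum a_i\psi_i$ with $|a|_2\lesssim\|g\|_{H^u}$. At most $2^d$ of the $\psi_i$ are attached to each cube $Q$. These are bounded by $Ch_Q^\mu$ and supported within distance $Ch_Q$ of $Q$. Hence $K_u\preceq C\sum_i\psi_i\otimes\psi_i$, and \eqref{eq:rules} gives
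\[ \cN_{K_u}(\lambda)\lesssim\sum_i\min\{1,\|\psi_i\|_\rho^2/\lambda\}\lesssim S_u(\lambda). \]
Since $\cA_{K_u}(f,\lambda)\le\lambda$ on $\BB_u$, the upper bound follows from Proposition \ref{prop:gd} with $\lambda=k_u/n$.

Constant functions show that $\fM_u\gtrsim1/n$. For the lower bound we may therefore assume that $k_u$ exceeds a large constant. Put $k=k_u/2$ and $\lambda=k/n$, so that $S_u(\lambda)>k$. The family $\cQ=\{Q:\rho(Q)h_Q^{2\mu}>\lambda\}$ contains all ancestors of its members. So there are at most $1+2^d|\cQ|$ maximal cubes not in $\cQ$. Each of these, together with all its subcubes, contributes at most $\sum_{j\ge0}2^{-2j\mu}$ to $S_u(\lambda)$. Hence $|\cQ|\gtrsim k$.

The members of $\cQ$ satisfy $h_Q^{2\mu}>1/n$, so they have $O(\ell)$ different sizes. Sort them by size and by the parities of their coordinates. This yields $\gtrsim k/\ell$ members with a common side $h_Q\le1/2$ and $2h_Q$-separated centres. Apply Lemma \ref{lem:bumps} to these centres, with $h=2h_Q$.
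\end{proof}

We now compare the two orders. Put $\beta=u_2-u_1$, $\alpha=d/(2u_2+d)$ and
\[ \Gamma_{11}=\Gamma_{22}=0,\qquad\Gamma_{12}(x)=-\frac{2\beta x}{d},\qquad\Gamma_{21}(x)=\frac{\beta(\ell-2x)}{\mu_2}. \]
The sum $\Gamma=\Gamma_{12}+\Gamma_{21}$ governs both bounds in Theorem \ref{thm:main}. It satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\frac\beta{\mu_2}\Big(\ell-\frac x\alpha\Big),\qquad\int_0^{\alpha\ell}\Gamma(x)\,dx=2c^*\ell^2 .
\end{equation}

\begin{lemma}\label{lem:change}
Let $i,j\in\{1,2\}$ and $k\ge1$. If $S_{u_i}(k/n)\le k$, then $S_{u_j}\big(e^{\Gamma_{ij}(\log k)}k/n\big)\lesssim k$.
\end{lemma}

\begin{proof}
Let $(i,j)=(1,2)$. At most $2k$ cubes have $h_Q>k^{-1/d}$. All others satisfy $h_Q^{2\mu_2}\le k^{-2\beta/d}h_Q^{2\mu_1}$, so together they contribute at most $S_{u_1}(k/n)$.

Let $(i,j)=(2,1)$ and $h=(k^2/n)^{1/(2\mu_2)}$, so that $e^{\Gamma_{21}(\log k)}=h^{-2\beta}$. The cubes with $h_Q\ge h$ satisfy $h_Q^{2\mu_1}\le h^{-2\beta}h_Q^{2\mu_2}$, so they contribute at most $S_{u_2}(k/n)$. The smaller ones contribute $\lesssim h^{2\mu_1+2\beta}\,n/k=k$.
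\end{proof}

\section{Upper Bounds: Construction of the Kernels}\label{app:upper}

\subsection{A Low Rank Kernel for all Designs}

\begin{proposition}\label{prop:compress}
Let $K$ be a kernel such that $\{K_x:x\in\cX\}$ contains a $\sqrt{\lambda_0}$-net of at most $P$ points, $P\ge2$. For every $k\ge1$ there is a kernel $\hat K$ of rank $\lesssim k\log(2k)\log P$, with $\kappa_{\hat K}\le2\kappa_K$, such that the following holds. For every design, every $\lambda\ge\lambda_0$ with $\cN_K(\lambda)\le k$, and every $f\in L^2(\rho)$,
\[ \cA_{\hat K}(f,\lambda)\lesssim\cA_K(f,\lambda),\qquad\cN_{\hat K}(\lambda)\lesssim(1+\cN_K(\lambda))\log(2k). \]
All constants are absolute.
\end{proposition}

We call $\hat K$ the \emph{compression} of $K$ with parameters $(k,\lambda_0)$.

\begin{proof}
\emph{Construction.} Let $\phi(x)$ be the first net point within distance $\sqrt{\lambda_0}$ of $K_x$. Put $q=\lceil C_0k\log(2k)\rceil$ with a large absolute constant $C_0$, and $m=\lceil32(2q\log P+1)\rceil$. Let $\Omega$ map the span of the net to $\mathbb R^m$, with independent $N(0,1/m)$ entries in an orthonormal basis. By the bounds on the extreme singular values of a Gaussian matrix \cite[Theorem II.13]{DS01},
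\begin{equation}\label{eq:rip}
\tfrac12\|v\|\le|\Omega v|\le2\|v\|
\end{equation}
holds on any fixed subspace of dimension at most $2q$, except with probability $2e^{-m/32}$. Since $2P^{2q}e^{-m/32}<1$, we can fix $\Omega$ such that \eqref{eq:rip} holds for every linear combination $v$ of at most $2q$ net points. Define
\[ \hat K(x,x')=\ip{\Omega\phi(x),\Omega\phi(x')}. \]

\emph{Landmarks} (cf.\ \cite{AM15,MM17}). Now fix $\rho$ and $\lambda$. Let $\Sigma=\int\phi\otimes\phi\,d\rho$ and $N=\tr\Sigma(\Sigma+\lambda)^{-1}$. Writing $\phi(x)=K_x+(\phi(x)-K_x)$, we get $N\le2\cN_K(\lambda)+2$ from \eqref{eq:rules}. Put $q_0=\lceil18N\log(8+8N)\rceil$. Then $q_0\le q$ and $N\le q$ by the choice of $C_0$.

If $N>0$, let $\zeta=\ip{\phi,(\Sigma+\lambda)^{-1}\phi}$ and draw $q_0$ points independently from $\zeta\,d\rho/N$. Lemma \ref{lem:conc} applies with $U=N$ to the values of $\sqrt{N/\zeta}\,\phi$ at these points, and its conclusion holds with probability at least $1/2$. Fix such a draw, and let $\Pi$ be the orthogonal projection onto the span of the drawn net points. If $N=0$, let $\Pi=0$.

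The remainder $\phi^\perp=(I-\Pi)\phi$ has covariance $\Sigma^\perp=(I-\Pi)\Sigma(I-\Pi)\preceq\lambda I$. Its ordered eigenvalues are also bounded by the eigenvalues $\tau_j$ of $\Sigma$. Hence
\[ \sigma^2:=\tr\Sigma^\perp\le\sum_j\min\{\lambda,\tau_j\}\le2\lambda N . \]

\emph{Effective dimension.} We split $\Omega\phi=\Omega\Pi\phi+\Omega\phi^\perp$. The first feature map has rank at most $q_0$, and $|\Omega\phi^\perp(x)|\le2\|\phi^\perp(x)\|$ by \eqref{eq:rip}. So \eqref{eq:rules} gives $\cN_{\hat K}(\lambda)\le2q_0+16N$, as claimed.

\emph{The remainder stays small under $\Omega$.} We show that
\begin{equation}\label{eq:maurey}
\int\ip{a,\Omega\phi^\perp}^2\,d\rho\le12\lambda|a|^2\qquad(a\in\mathbb R^m).
\end{equation}
We may assume $\sigma>0$. By duality it suffices to prove $|\Omega\int v\phi^\perp d\rho|^2\le12\lambda$ whenever $\|v\|_\rho=1$. Following Maurey \cite{Pis81}, draw $x'_1,\dots,x'_q$ independently from $\|\phi^\perp\|^2d\rho/\sigma^2$ and put
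\[ Z=\frac{\sigma^2}q\sum_{i=1}^q\frac{v(x_i')\,\phi^\perp(x_i')}{\|\phi^\perp(x_i')\|^2}. \]
Then $\E Z=\int v\phi^\perp d\rho$ and $\E\|Z\|^2\le\|\E Z\|^2+\sigma^2/q\le3\lambda$. Each value of $Z$ is a combination of at most $q+q_0\le2q$ net points. Therefore $|\Omega\,\E Z|^2\le\E|\Omega Z|^2\le12\lambda$.

\emph{Approximation error.} Let $g\in\cH_K$. By the lower bound in \eqref{eq:rip}, there is $a\in\mathbb R^m$ with $|a|\le2\|g\|_K$ and $\ip{a,\Omega v}=\ip{g,v}$ for all $v$ in the range of $\Pi$. The function $\hat g=\ip{a,\Omega\phi}$ satisfies $\|\hat g\|_{\hat K}\le2\|g\|_K$ and
\[ \hat g(x)-g(x)=\ip{a,\Omega\phi^\perp(x)}-\ip{g,\phi^\perp(x)}+\ip{g,\phi(x)-K_x}. \]
By \eqref{eq:maurey}, $\Sigma^\perp\preceq\lambda I$ and $\lambda_0\le\lambda$, we get $\|\hat g-g\|_\rho\le9\sqrt\lambda\,\|g\|_K$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Final Bounds for a Whole Scale}

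\begin{proof}[Proof of Theorem \ref{thm:one}]
Consider all triples $(J,s',k)$ with $J\in\{1,2,\dots\}$, $s'\in\{0,1/J,2/J,\dots,J\}$ and $k\in\{1,2,4,\dots,2^J\}$. The \emph{block} of such a triple is the compression of $K^{(s')}$ with parameters $(k,2^{-J})$. Since $\|L^{-s'}\|\le1$, Assumption \ref{ass:cover} shows that the block has rank $\lesssim kJ^2$ and that all blocks are uniformly bounded.

Let $s,n,\lambda,\rho$ be given. Put $J=\lceil\log_2n\rceil$, and let $s'$ be the largest multiple of $1/J$ not exceeding $s$. Since $\cR\le4M^2$, we may assume that $n$ is so large that $s/2\le s'\le J$. If $s>0$, distinguishing whether $\xi\le n^{1/s}$ shows that $\xi^{-2s'}\le4^{1/s}\xi^{-2s}+1/n$ for $\xi\ge1$. So $K^{(s')}\preceq CK^{(s)}+K^{(0)}/n$, which is trivial for $s=0$. Hence
\[ \cN_{s'}(\lambda)\lesssim1+\cN_s(\lambda),\qquad\cA_{s'}(f,\lambda)\le\cA_s(f,\lambda). \]
If $\cN_{s'}(\lambda)>n$, there is nothing to prove. Otherwise let $k\ge1$ be the least power of two with $k\ge\cN_{s'}(\lambda)$, and call the block of $(J,s',k)$ \emph{active}.

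Let $K$ be a weighted sum of blocks in which the active one has weight $a>0$, and stop at time $t=1/(a\lambda)$. Then $\cA_K(f,1/t)\lesssim\cA_s(f,\lambda)$ by \eqref{eq:scaling} and Proposition \ref{prop:compress}. In view of Proposition \ref{prop:gd}, it remains to choose the weights and to bound $\cN_K(1/t)$.

\emph{Part 1.} Call $kJ^6$ the size of a block. The blocks of size at most $\sigma$ are finite in number and have total rank $\lesssim\sum_{J'\ge1}J'^2\cdot(\sigma/J'^6)\cdot J'^2\lesssim\sigma$. List all blocks as $\hat K_1,\hat K_2,\dots$ by nondecreasing size, and let $J_p$ be the first index of $\hat K_p$. Define
\[ K^\star=\sum_{p\ge1}a_p\hat K_p,\qquad a_1=1,\quad a_{p+1}=2^{-J_p}a_p . \]
Let $\hat K_p$ be active. The first $p$ blocks have total rank $\lesssim kJ^6$, and $t\sum_{p'>p}a_{p'}\le2^{1-J}/\lambda\le2$. By \eqref{eq:rules}, $\cN_{K^\star}(1/t)\lesssim kJ^6$.

\emph{Part 2.} Use only the $O(J^3)$ blocks with first index $J$, and give those with third index $k'$ the weight $a(k')=n^{-\log k'/\log R}$. The blocks with $k'<Rk$ have total rank $\lesssim RkJ^4$. All others satisfy $t\,a(k')\le1$. Hence $\cN_K(1/t)\lesssim RkJ^4$. Finally, $\kappa_K^2\lesssim J^3$ and $t\le n^{1+\log(2n)/\log R}$, which gives the bound on $T$.
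\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
The claim on $K_u$ is contained in Lemma \ref{lem:bench}. For $K^\star$, apply Theorem \ref{thm:one} with $\lambda=k_u/n$. By Lemma \ref{lem:bench}, $\cR(f)\lesssim k_u\ell^7/n\lesssim\ell^8\,\fM_u$ on $\BB_u$.
\end{proof}

\subsection{Final Bound for Two Sobolev Orders}

\begin{proof}[Proof of \eqref{eq:upper}]
Put $R=\Lambda/\ell^5$ and $r=\log R>0$. With $\Gamma_+=\max\{\Gamma,0\}$, define
\[ W_j(x)=\frac1{2r}\int_0^x\Gamma_+\ +\ C_0x\ -\ \frac{(-1)^j}4\big(\Gamma_{21}(x)-\Gamma_{12}(x)\big),\qquad j=1,2 . \]
The slopes of the $\Gamma_{ij}$ do not depend on $n$. So for a large constant $C_0$ we have $W_j(x')-W_j(x)\ge\Gamma_+(x)/2$ whenever $x'\ge x+r$. Moreover, $W_j-W_i=\Gamma_{ij}-\Gamma/2$ for $i\ne j$. Thus, for all $i,j$,
\begin{equation}\label{eq:W}
W_j(x')-W_i(x)\ge\Gamma_{ij}(x)\qquad\text{if }x'\ge x+r .
\end{equation}

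By Lemmas \ref{lem:bench} and \ref{lem:change} there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:C1}
\cN_{K_{u_j}}\big(e^{\Gamma_{ij}(\log k)}k/n\big)\le C_1k\qquad\text{if }k=k_{u_i}(\rho,n).
\end{equation}
For each power of two $1\le k\le n$, let $\hat K_{j,k}$ be the compression of $K_{u_j}$ with parameters $(C_1k,\lambda_0)$, where $\lambda_0=n^{-2-2\beta/d}$. It has rank $\lesssim k\ell^2$. For $k\le n$ the argument in \eqref{eq:C1} is at least $\lambda_0$. Our kernel is
\[ K=\sum_{j=1}^2\sum_k e^{-W_j(\log k)}\hat K_{j,k}. \]

Fix a design and $i\in\{1,2\}$. Put $k=k_{u_i}$, which is at most $n$ for large $n$. Let $\lambda=k/n$ and run GD to time $t=e^{W_i(\log k)}/\lambda$. For $f\in\BB_{u_i}$, \eqref{eq:scaling} and Proposition \ref{prop:compress} give
\[ \cA_K(f,1/t)\le\cA_{\hat K_{i,k}}(f,\lambda)\lesssim k/n . \]
We bound $\cN_K(1/t)$ term by term. The terms with index $k'<Rk$ have total rank $\lesssim Rk\ell^2$. By \eqref{eq:W}, \eqref{eq:C1} and Proposition \ref{prop:compress}, each of the $O(\ell)$ terms with $k'\ge Rk$ contributes
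\[ \cN_{\hat K_{j,k'}}\big(\lambda e^{W_j(\log k')-W_i(\log k)}\big)\le\cN_{\hat K_{j,k'}}\big(\lambda e^{\Gamma_{ij}(\log k)}\big)\lesssim k\ell . \]
Proposition \ref{prop:gd} and Lemma \ref{lem:bench} now give $\cR(f)\lesssim Rk\ell^3/n\lesssim R\ell^4\,\fM_{u_i}$. So \eqref{eq:opt} holds for large $n$.

By \eqref{eq:Gamma}, $-C\ell\le W_j\le c^*\ell^2/r+C\ell$ on $[0,\ell]$. Hence $\kappa_K^2\le n^C$ and $\log\lceil2\kappa_K^2t\rceil\le c^*\ell^2/r+C\ell$.
\end{proof}

\section{Lower Bounds for all Kernels}\label{app:lower}

In this section $K$ is an arbitrary kernel, and constants do not depend on it unless we say so. For a finite set $X$, let $\theta(X)$ be the smallest eigenvalue of $(K(x,x'))_{x,x'\in X}$.

\subsection{Test Designs}

Fix a finitely supported design $\rho_0$ and two distinct points $z_0,z_1$ outside its support. These choices only affect how large $n$ has to be. Let $R\ge\ell^4$ be the $d$-th power of an integer, and $r=\log R$.

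For a $d$-th power $k$, the \emph{grid} with corner $z$, $k$ points and spacing $h$ is $z+h\{0,\dots,k^{1/d}-1\}^d$. With $c_1=\max\{1,(2+u_2/d)/\mu_1\}$, we call it \emph{admissible} if
\[ h^-(k):=R^{c_1}(k^2/n)^{1/(2\mu_2)}\ \le\ h\ \le\ h^+(k):=R^{-c_1}k^{-1/d}. \]
Admissible spacings exist if and only if
\begin{equation}\label{eq:range}
\log k\le\alpha\ell-c_2r,\qquad c_2=4c_1\mu_2\alpha .
\end{equation}

Let $A$ and $B$ be admissible grids with $k$ and $Rk$ points and spacings $h_A$ and $h_B$, one with corner $z_0$ and the other with corner $z_1$. The associated \emph{test design} for $u\in\{u_1,u_2\}$ is
\begin{gather*}
\rho=w_A\sum_{x\in A}\delta_x+w_B\sum_{x\in B}\delta_x+(1-kw_A-Rkw_B)\,\rho_0,\\
w_A=\frac{Rk}n\,h_A^{-2\mu},\qquad w_B=R^{-2u/d}\,\frac kn\,h_B^{-2\mu}.
\end{gather*}
Put $\epsilon^2=Rk/n$. The lower bound on the spacings shows that each grid has mass at most $R^{1-2c_1\mu_2}\le1/R$. The upper bound shows that each has diameter at most $1/R$, and that $w_A,w_B\ge R^{2c_1\mu_1-2u_2/d}k/n\ge R^3\epsilon^2$. In particular $R^3\epsilon^2\le1/R$. So for large $n$:
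\begin{itemize}
\item $\rho$ is a probability measure with $p\le3Rk$ atoms, at most $\ell$ of them outside $A\cup B$;
\item every atom has mass at least $R^3\epsilon^2$;
\item the atoms outside $A$ are at distance at least $h_A$ from $A$.
\end{itemize}

The next two lemmas show that a good estimator fits $A$ completely and $B$ only coarsely, and that SGD can do so only if $\theta(B)$ is small compared with $\theta(A)$.

\begin{lemma}\label{lem:easy}
For large $n$, every test design satisfies $\fM_u(\rho,n)\lesssim\epsilon^2\ell^3/R$.
\end{lemma}

\begin{proof}
The sum $S_u(k/n)$ is subadditive in the measure. A single atom contributes at most $\sum_j\min\{1,n2^{-2j\mu}\}\lesssim\ell$. So the atoms outside $B$ contribute $\lesssim(k+\ell)\ell$.

Put $\bar h=R^{1/d}h_B$. Then $w_B\bar h^{2\mu}=k/(Rn)$, and hence $\bar h^{2\mu}\ge n^{-2}$. There are thus $O(\ell)$ dyadic side lengths $h_Q\ge\bar h$, and for each of them at most $2^dk$ cubes meet $B$. The smaller cubes contribute $\lesssim Rk\,w_B\bar h^{2\mu}\,n/k=k$. Altogether $S_u(k/n)\lesssim k\ell^2$. Since $S_u$ is nonincreasing, $k_u\lesssim k\ell^2$, and Lemma \ref{lem:bench} applies.
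\end{proof}

\begin{lemma}\label{lem:two}
There is $c_0>0$ such that the following holds for large $n$ and every test design. If a tuning with time $t$ satisfies $\sup_{f\in\BB_u}\cR(f)\le c_0\epsilon^2$, then
\[ t\,w_A\,\theta(A)>\tfrac18\qquad\text{and}\qquad t\,w_B\,\theta(B)<6 . \]
\end{lemma}

\begin{proof}
We assume that one of the two inequalities fails, and show that $\sup_{f\in\BB_u}\cR(f)\gtrsim\epsilon^2$.

If $bT\le n/R$, then SGD is a randomized estimator based on $\lfloor n/R\rfloor$ observations. Lemma \ref{lem:bumps}, applied to $A$ with $\lambda=w_Ah_A^{2\mu}=\epsilon^2$, gives the claim. So let $bT>n/R$.

Let $v$ be a unit eigenvector for $\theta(A)$, and put $f=a\sum_{x\in A}v_x\chi((\cdot-x)/h_A)$ with $a=c\,h_A^\mu$. For small $c$ we have $f\in\BB_u$ by Lemma \ref{lem:bumps}. This function equals $av$ on $A$ and vanishes at all other atoms. Note that $w_Aa^2=c^2\epsilon^2$.

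By Chernoff's bound, the event $\frac12\rho\le\hat\rho\le2\rho$ has probability at least $1-2pe^{-R^4k/8}\ge\frac12$. We condition on inputs in this event. It then suffices to prove $\E\|[\bar f_T]-f\|_n^2\gtrsim\epsilon^2$.

\emph{The mean iterate.} Let $\hat\cL$ be the integral operator of $K$ on the $p$-dimensional space $L^2(\hat\rho)$. In this space $\bar g_T=(I-\omega(\hat\cL))\bar y$, and $\bar y-f$ is a centred Gaussian vector with covariance $I/n$. Hence
\begin{equation}\label{eq:bv}
\E\|\bar g_T-f\|_n^2=\|\omega(\hat\cL)f\|_n^2+\frac1n\tr\big(I-\omega(\hat\cL)\big)^2 .
\end{equation}

Suppose that $tw_A\theta(A)\le\frac18$. Let $e(x)=v_x/\hat\rho(\{x\})$ on $A$ and $e=0$ elsewhere. Then
\[ \ip{e,\hat\cL e}_n=\theta(A),\qquad\ip{e,f}_n=a,\qquad\|e\|_n^2\le2/w_A,\qquad\|f\|_n^2\le2w_Aa^2 . \]
By \eqref{eq:filter}, $(1-\omega(\tau))^2\le t\tau$. So $|\ip{e,(I-\omega(\hat\cL))f}_n|\le\sqrt{t\theta(A)}\,\|f\|_n\le a/2$. It follows that $\ip{e,\omega(\hat\cL)f}_n\ge a/2$, and the first term in \eqref{eq:bv} is at least $w_Aa^2/8$.

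Suppose instead that $tw_B\theta(B)\ge6$. On functions supported in $B$, the Rayleigh quotient of $\hat\cL$ is at least $w_B\theta(B)/2\ge3/t$. So $\hat\cL$ has $Rk$ eigenvalues $\tau\ge3/t$, and $\omega(\tau)\le\frac12$ at each of them. The second term in \eqref{eq:bv} is then at least $\epsilon^2/4$.

In both cases $\E\|\bar g_T-f\|_n^2\gtrsim\epsilon^2$.

\emph{Sampling and clipping.} We have
\[ \bar g_T-f=\E_I([\bar f_T]-f)+\E_I(\bar f_T-[\bar f_T]). \]
Since $M\ge1$, $|z-[z]|\le z^2$ for all real $z$. Also $\|g^2\|_n\le\|g\|_n^2/\sqrt{\hat w}$ for every function $g$, where $\hat w\ge R^3\epsilon^2/2$ is the least empirical mass of an atom. Thus the last term has norm at most $\E_I\|\bar f_T\|_n^2/\sqrt{\hat w}$. Now $\E\|\bar y\|_n^4\lesssim\epsilon^4$, $\E\max_i\varepsilon_i^4\lesssim\ell^2$ and $p/(bT)\le3R\epsilon^2$. By Lemma \ref{lem:moment},
\[ \E\big\|\E_I(\bar f_T-[\bar f_T])\big\|_n^2\lesssim\frac{R^2\epsilon^4\ell^2}{R^3\epsilon^2}\le\frac{\epsilon^2}{\ell^2}. \]
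For large $n$, the triangle inequality and Jensen's inequality give $\E\|[\bar f_T]-f\|_n^2\gtrsim\epsilon^2$.
\end{proof}

\subsection{Final Bounds}

From now on, $R$ is the least $d$-th power with $R\ge\Lambda\ell^4$. For large $n$ we have $r\le\log\Lambda+5\log\ell$, and $\Lambda\,\fM_u\le c_0\epsilon^2$ by Lemma \ref{lem:easy}. If a tuning satisfies \eqref{eq:opt} for a test design, Lemma \ref{lem:two} therefore applies. Using $w_A\le1$ and $T\ge2\kappa_K^2t$, we obtain $\theta(A)>0$ and
\begin{equation}\label{eq:step}
\theta(B)\le48\,R^{1+2u/d}\Big(\frac{h_B}{h_A}\Big)^{2\mu}\theta(A),\qquad T\ge\frac{\kappa_K^2}{4\,\theta(A)} .
\end{equation}
The first inequality no longer involves the tuning. We iterate it, alternating between the two orders.

\begin{proof}[Proof of \eqref{eq:lower}]
Let $K$ be $(\Lambda,T_{\max})$-optimal for $u_1$ and $u_2$, and let $\rho_0$ be a point mass. If $(1+c_2)r>\alpha\ell$, the right side of \eqref{eq:lower} is negative for a suitable $C$. Otherwise let $m\ge0$ be the largest even integer with $(m+1)r\le\alpha\ell-c_2r$.

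For $0\le l\le m+1$, let $X_l$ be the grid with $R^l$ points and
\[ \text{corner }z_0,\ \text{spacing }h_l=h^+(R^l)\quad(l\text{ even}),\qquad\text{corner }z_1,\ \text{spacing }h_l=h^-(R^l)\quad(l\text{ odd}). \]
These grids are admissible by \eqref{eq:range}. Put $\theta_l=\theta(X_l)$. For $l\le m$ we apply \eqref{eq:step} to $(A,B)=(X_l,X_{l+1})$, with $u=u_2$ for even $l$ and $u=u_1$ for odd $l$. For even $l\le m-2$, two consecutive steps and $h_{l+2}\le h_l$ give
\[ \frac{\theta_{l+2}}{\theta_l}\le R^C\Big(\frac{h_{l+1}}{h_l}\Big)^{2\mu_2}\Big(\frac{h_{l+2}}{h_{l+1}}\Big)^{2\mu_1}\le R^C\Big(\frac{h_{l+1}}{h_l}\Big)^{2\beta}. \]
With $k=R^l$, the right side is at most
\[ R^{C'}(k^2/n)^{\beta/\mu_2}\,k^{2\beta/d}=R^{C'}e^{-\Gamma(lr)} . \]
We multiply these inequalities. We have $\theta_0\le\kappa_K^2$, the function $\Gamma$ is decreasing, and $\alpha\ell-(c_2+3)r\le mr\le\alpha\ell$. Hence \eqref{eq:Gamma} yields
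\begin{equation}\label{eq:chain}
\log\frac{\kappa_K^2}{\theta_m}\ \ge\ \frac1{2r}\int_0^{mr}\Gamma(x)\,dx-C'mr\ \ge\ \frac{c^*\ell^2}r-C\ell .
\end{equation}
The second inequality in \eqref{eq:step}, for $A=X_m$, gives $T_{\max}\ge\kappa_K^2/(4\theta_m)$. This proves \eqref{eq:lower} and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
The preceding proof uses only test designs, and it works for any $\rho_0$ once $n$ is large. Choose $\delta>0$ so small that, for $\Lambda=n^{2\delta}$ and large $n$, the right side of \eqref{eq:lower} exceeds $a\ell$. Given $\rho_0$ and a large $n$, there is then a test design for some $u\in\{u_1,u_2\}$ on which every tuning with $T\le n^a$ violates \eqref{eq:opt}. This design is finitely supported and lies within total variation distance $2n^{-2\delta}$ of $\rho_0$.

Apply this repeatedly, with $\rho_{j-1}$ in the role of $\rho_0$, to obtain designs $\rho_j$ and sample sizes $n_j$. If the $n_j$ grow fast enough, the $\rho_j$ converge to a design $\rho$ whose distance from $\rho_j$ is at most $n_j^{-3}$. All estimators may be clipped, so all losses are bounded by $4M^2$. At sample size $n_j$, replacing $\rho_j$ by $\rho$ thus changes $\cR(f)$ and $\fM_u$ by $O(n_j^{-2})$. This is negligible, because $\fM_u\gtrsim1/n_j$. One of the two values of $u$ occurs for infinitely many $j$.
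\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Here constants may depend on $K$ and $s$, and $\Lambda=n^\delta$. The inclusion $H^s\subseteq\cH_K$ is continuous by the closed graph theorem. Let $X$ be an admissible grid with spacing $h$, and let $v$ be a unit eigenvector for $\theta(X)$. Lemma \ref{lem:bumps} provides $g$ with $g=v$ on $X$ and $\|g\|_K\lesssim h^{d/2-s}$. Since $1=\ip{g,\sum_xv_xK_x}\le\|g\|_K\sqrt{\theta(X)}$,
\begin{equation}\label{eq:thetalow}
\theta(X)\gtrsim h^{2s-d}.
\end{equation}

\emph{Part 1.} Admissible spacings are at least $n^{-1/(2\mu_2)}$, so \eqref{eq:thetalow} gives $\log(\kappa_K^2/\theta_m)\lesssim\ell$. For small $\delta$ this contradicts \eqref{eq:chain}, whose proof did not use any bound on $T$.

\emph{Part 2.} The derivation of \eqref{eq:step} remains valid with both $u_1$ and $u_2$ replaced by $u$. Let $K=K_s$ and fix an integer $q>s$. If $X$ has more than $q$ points in a row, testing the Gram matrix with a $q$-th finite difference gives
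\[ \theta(X)\le\sum_{\xi\in\mathbb Z^d}|e^{2\pi ih\xi_1}-1|^{2q}\,(1+4\pi^2|\xi|^2)^{-s}\lesssim h^{2s-d}. \]
Take grids $A$ and $B$ with $R$ and $R^2$ points, which satisfy \eqref{eq:range} for small $\delta$. If $K_s$ were $(n^\delta,\infty)$-optimal for $u$, then this bound, \eqref{eq:thetalow} and \eqref{eq:step} would give $(h_B/h_A)^{2(s-u)}\le R^C$. Choose $(h_A,h_B)=(h^-(R),h^+(R^2))$ if $s>u$, and $(h_A,h_B)=(h^+(R),h^-(R^2))$ if $s<u$. In both cases we obtain $n^{|s-u|/\mu}\le R^{C'}$, which is false for small $\delta$ and large $n$.
\end{proof}

\end{document}
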